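# Prediction-Powered Active Testing Without Variance Stabilisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Active testing estimates the risk of a model from a budget of $M$ adaptively chosen labels. The confidence intervals of Prediction-Powered Active Testing (PPAT) are justified by assuming that a predictable quadratic variation converges to a constant. This is hard to check when the surrogate is retrained on the points it selects. We replace it with a condition on the acquisition rule: changing one of $m$ acquired points should move the next proposal by at most about $L/m$ in total variation. We show that the unmodified PPAT interval is asymptotically valid whenever $L=o(\log M)$, even if the quadratic variation stays random. It can undercover when $L=\kappa\log M$, for any $\kappa>0$. For bounded losses and fixed $L$, we also determine the worst-case error of the normal approximation. Its order is $M^{-1/2}$ for $L<1$, $M^{-1/2}\log M$ for $L=1$, and $M^{-1/(4L-2)}$ for $L>1$. The results cover frozen surrogates, Bayesian linear surrogates refitted after every label, and proposals that use a running estimate of the control-variate coefficient.

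## 1 Introduction

Labels are often the main cost of evaluating a model. Active testing (Farquhar et al., 2021; Kossen et al., 2021) lowers this cost by drawing test points from proposals built with a surrogate model, then reweighting them so that the risk estimate stays unbiased. Ashouritaklimi et al. (2026) add a control variate made from black-box predictions. Their main theorem shows that the resulting estimator, PPAT, is asymptotically normal, which gives a confidence interval (CI).

That theorem assumes *variance stabilisation*: the conditional variance accumulated over the run must converge to a constant. Its authors identify this as their one substantive assumption, support it by experiments, and leave finite-budget guarantees open. The later theorem of Wu et al. (2026) also assumes it. The difficulty is feedback. A surrogate trained on its own selections can amplify early noise, making the variance depend on the estimation error. This raises the question: *how much feedback can the interval tolerate?*

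We answer it in terms of the **stability of the proposals**, meaning their sensitivity to a single acquired point. Stability can be checked from the form of the acquisition rule, and it does not require the surrogate to converge. We identify the sharp order of sensitivity below which the PPAT interval is always valid. The resulting theorem contains that of Ashouritaklimi et al. (2026), drops its fourth-moment conditions, and applies in cases where variance stabilisation is false.

We then give a finite-budget Berry–Esseen bound for the studentised estimator. Weak feedback preserves the classical rate $M^{-1/2}$, while strong feedback gives a slower polynomial rate. Matching lower bounds show that the rate is optimal at every fixed feedback strength, including the critical one.

## 2 Background

We work conditionally on a test pool $(\mathbf x_i,y_i)_{i\le N}$, which may depend on the budget $M$. For an array $\xi=(\xi_i)_{i\le N}$, write $\bar\xi=N^{-1}\sum_i\xi_i$. The model under evaluation has losses $\ell_i$, and the target is $R=\bar\ell$. A black-box predictor supplies proxy losses $\tilde\ell_i$, whose centred values are $\tilde c_i=\tilde\ell_i-\overline{\tilde\ell}$.

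At round $m$, an index $I_m$ is drawn from a proposal $Q_m$ on the set $S_m$ of unlabelled indices. Since the labels are fixed, $Q_m$ is a function of the history $(I_1,\dots,I_{m-1})$. We condition on any random seed used by the learner, and write $\mathbb E_m$ for expectation given $I_1,\dots,I_m$. Throughout, we assume that

$$N\ge\alpha M,\qquad Q_m(i)\ge\beta/N\quad(m\le M,\ i\in S_m),\tag{1}$$

for constants $\alpha>1$ and $\beta\in(0,1]$. In particular, $N/M\to\infty$ is allowed.

### 2.1 The LURE and PPAT Estimators

Define

$$V_m=1+\frac{N-M}{N-m}\Big(\frac1{(N-m+1)Q_m(I_m)}-1\Big),\qquad \gamma_m=\frac{N(N-M)}{(N-m)(N-m+1)}.$$

The LURE estimator of $\bar\xi$ is

$$\hat\mu_M(\xi)=\frac1M\sum_{m=1}^MV_m\xi_{I_m}=\frac1M\sum_{m=1}^M\gamma_mA_m,\qquad A_m=\frac1N\Big(\frac{\xi_{I_m}}{Q_m(I_m)}+\sum_{t<m}\xi_{I_t}\Big).$$

The second representation, and the identities $\sum_m\gamma_m=M$ and $\mathbb E_{m-1}A_m=\bar\xi$, are proved in Farquhar et al. (2021) and Ashouritaklimi et al. (2026). Put $Y_m=A_m-\bar\xi$, $s_m^2=\mathbb E_{m-1}Y_m^2$, and

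$$\sigma_M^2(\xi)=\frac1M\sum_{m=1}^M\gamma_m^2s_m^2,\qquad \hat\sigma_M^2(\xi)=\frac1M\sum_{m=1}^M\gamma_m^2\big(A_m-\hat\mu_M(\xi)\big)^2.\tag{2}$$

PPAT applies these formulas to the residualised losses $\zeta_i=\ell_i-\lambda\tilde c_i$, whose mean is $R$. When no array is indicated, we mean $\zeta$. The estimator and its studentised error are

$$\hat R_M=\hat\mu_M(\zeta),\qquad T_M=\sqrt M\,(\hat R_M-R)/\hat\sigma_M,$$

with $T_M=0$ if $\hat\sigma_M=0$. The CI is $\hat R_M\pm z_{1-\delta/2}\hat\sigma_M/\sqrt M$. The plug-in version replaces $\lambda$ by $\hat\lambda_M=\hat\mu_M(\ell\tilde c)/\overline{\tilde c^2}$, which estimates $\lambda^\dagger=\overline{\ell\tilde c}/\overline{\tilde c^2}$.

### 2.2 Variance Stabilisation

Ashouritaklimi et al. (2026) prove that $T_M\Rightarrow\mathcal N(0,1)$ under (1) and three further conditions:

- $N/M$ has a finite limit;
- $\ell$ and $\tilde\ell$ have bounded fourth moments over the pool;
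- $\sigma_M^2$ converges in probability to a positive constant.

The last condition is variance stabilisation. Their theorem gives no rate for the normal approximation.

## 3 Stable Proposals

We measure feedback by the effect of altering past acquisitions on the next proposal. For histories $\mathbf i=(i_1,\dots,i_m)$ and $\mathbf i'=(i_1',\dots,i_m')$, and $b\ge0$, let

$$d_b(\mathbf i,\mathbf i')=\sum_{t\le m}(m/t)^b\,\mathbf 1\{i_t\ne i_t'\}.$$

We extend proposals by zero to the whole pool and write $\|Q-Q'\|_{\rm TV}=\frac12\sum_i|Q(i)-Q'(i)|$.

**Definition 3.1 (Stable proposals).** Let $L,b,B\ge0$. The proposals are *$(L,b,B)$-stable after $m_0$ rounds* if

$$\big\|Q_{m+1}(\cdot\mid\mathbf i)-Q_{m+1}(\cdot\mid\mathbf i')\big\|_{\rm TV}\le\Big(\frac Lm+\frac BN\Big)d_b(\mathbf i,\mathbf i')\tag{3}$$

for all $1\le m<M$ and all histories of length $m$ that agree at positions $t\le m_0$. The *feedback exponent* is $\rho=L+b$.

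The basic case is $b=m_0=0$, a form of uniform stability (Bousquet and Elisseeff, 2002). The term $B/N$ accounts for the change in the unlabelled set. Taking $b>0$ lets older points have more influence, as happens when the learner reuses past importance weights. Dependence on the first $m_0$ acquisitions is unrestricted.

### 3.1 Stability of the PPAT Proposal

PPAT mixes normalised scores with the uniform distribution. Consider proposals given, for $m\ge m_0$, by

$$Q_{m+1}(i)=(1-\varepsilon)\frac{a_m(i,u_m)}{\sum_{j\in S_{m+1}}a_m(j,u_m)}+\frac{\varepsilon}{N-m},\qquad u_m=\Big(\frac1m\sum_{t\le m}\psi_{I_t},\ \hat\mu_{m'}(\chi)\Big).\tag{4}$$

Here $u_0=0$, and $\psi_i,\chi_i$ are vectors observed together with the label of point $i$. The deterministic time $m'\in[m/2,m]$ is the last update of the LURE-weighted statistic. This allows $\hat\lambda$ to be refreshed in batches.

**Proposition 3.2 (Smooth scores are stable).** *Let $\|\psi_i\|,\|\chi_i\|\le K$. Suppose that, on the attainable values of $u$, the scores $a_m(i,u)$ lie in $[0,K]$, are $K$-Lipschitz in $u$, and satisfy $\sum_{j\in S}a_m(j,u)\ge N/K$ whenever $|S|\ge N-M$. Then (4) is $(L,b,B)$-stable after $m_0$ rounds, with constants depending only on $K,\alpha,\beta$. If the scores do not depend on $u$, we may take $L=b=0$.*

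*Proof.* See §A.2.

The last case is that of a frozen surrogate and a fixed $\lambda$. Our second example is a surrogate that is retrained throughout the run.

**Corollary 3.3 (Bayesian linear surrogates).** *Consider squared-error loss in a fixed dimension, with uniformly bounded inputs, labels and predictions. Suppose the smallest eigenvalue of $N^{-1}\sum_i\mathbf x_i\mathbf x_i^\top$ is bounded away from zero. Let the surrogate be Bayesian linear regression with a fixed Gaussian prior and a fixed positive noise variance, refitted after every label. Let the PPAT score use either a fixed $\lambda$ or, if $\overline{\tilde c^2}$ is bounded away from zero, the running estimate $\hat\lambda_{m'}$.*

*Then, with probability $1-O(1/M)$, the draws and proposals coincide with those of a process that is stable after $O(\log M)$ rounds, with bounded $L,b,B$.*

*Proof.* See §A.2.

The linear model need not be correctly specified.

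## 4 Asymptotic Properties and Accuracy of the Confidence Intervals

We first give the limit theorem, then its rate, and finally show that both are sharp. Call a sequence of arrays $\xi$ *uniformly integrable* if

$$\lim_{K\to\infty}\limsup_{M\to\infty}\overline{|\xi|\mathbf 1\{|\xi|>K\}}=0.$$

**Theorem 4.1 (Consistency and asymptotic normality).** *Assume (1), and let $\lambda$ be deterministic and bounded.*

1. *(Consistency.) If $\ell$ and $\tilde\ell$ are uniformly integrable, then $\mathbb E|\hat R_M-R|\to0$.*

2. *(Asymptotic normality.) Suppose that $\ell^2$ and $\tilde\ell^2$ are uniformly integrable, that $1/\sigma_M^2=O_p(1)$, and that one of the following holds:*

   *(a) $\sigma_M^2$ converges in probability to a constant;*

   *(b) the proposals are $(L,b,B)$-stable after $m_0$ rounds, where $L+b+B=o(\log M)$ and $m_0=o(M)$.*

   *Then $\hat\sigma_M/\sigma_M\to_p1$ and $T_M\Rightarrow\mathcal N(0,1)$.*

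*If $\overline{\tilde c^2}$ is bounded away from zero and the conditions of part 2 hold at $\lambda^\dagger$, then $T_M\Rightarrow\mathcal N(0,1)$ also for the plug-in estimate $\hat\lambda_M$.*

*Proof.* See §A.4.

Case (a) is a routine extension of the theorem in §2.2. Case (b) is the new one. It asks only that $\sigma_M^2$ does not collapse to zero.

### 4.1 Finite-Budget Accuracy

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and define

$$r_M(\rho)=\begin{cases}M^{-1/2},&0\le\rho<1,\\ M^{-1/2}\log M,&\rho=1,\\ M^{-1/(4\rho-2)},&\rho>1.\end{cases}$$

**Theorem 4.2 (Berry–Esseen bound).** *Assume (1), fix $\lambda$, and suppose $|\zeta_i|\le K$. Let the proposals be $(L,b,B)$-stable after $m_0$ rounds. Then, for every $v>0$ and $M\ge2$,*

$$\sup_x|\mathbb P(T_M\le x)-\Phi(x)|\le C\Big(r_M(L+b)+\sqrt{m_0/M}\Big)+\mathbb P\Big(\min_{m\le M}s_m^2<v\Big),$$

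*where $C$ depends only on $K,\alpha,\beta,v,L,b,B$.*

*Proof.* See §A.5.

The last term accounts for rounds in which the proposal nearly achieves zero variance. Apart from this term, a frozen surrogate attains the rate $M^{-1/2}$.

The exponent has a simple heuristic explanation. The first $k$ draws fluctuate by order $\sqrt k$, and feedback can enlarge this to $\sqrt k(M/k)^\rho$. For $\rho>1$, this is of order $M$ at $k=M^{(2\rho-2)/(2\rho-1)}$. These draws can therefore change the variance of the whole run, while also contributing $\sqrt{k/M}=r_M(\rho)$ to the scaled error.

### 4.2 Sharpness

**Theorem 4.3 (Lower bounds).** *There are absolute constants $B,v,\alpha_0>0$ with the following property. Call a pool and its proposals an $L$-example if $\ell_i\in\{-1,0,1\}$, $\lambda=0$, overlap holds with $\beta=1/6$, $s_m^2\ge v$ always, and the proposals are $(L,0,B)$-stable with $m_0=0$. Let $M$ be even and sufficiently large, and let $N$ be a multiple of four.*

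1. *(The rate is optimal.) Fix $L\ge0$. Let $N\ge\alpha_0M$, or $N\ge M^3$ if $L=1$. Some $L$-example satisfies*
$$|\mathbb P(T_M\le0)-1/2|\ge c_L\,r_M(L),$$
*where $c_L>0$ depends only on $L$.*

2. *(Stabilisation can fail.) For fixed $L>1$, these examples have $\operatorname{Var}(\sigma_M^2)$ bounded away from zero.*

3. *(The threshold is optimal.) For every $\kappa>0$ and $\delta\in(0,1)$, there are $c,\alpha_1>0$ such that, whenever $N\ge\alpha_1M$, some $(\kappa\log M)$-example satisfies*
$$\mathbb P(|T_M|\le z_{1-\delta/2})\le1-\delta-c.$$

*Proof.* See §A.6.

Such losses arise, for instance, as differences between the 0–1 losses of two classifiers. In part 2, $\sigma_M^2$ is bounded and so cannot converge to a constant. The interval is nevertheless valid by Theorem 4.1, which is therefore a strict extension of the earlier theorem. Part 3 shows that $o(\log M)$ cannot be relaxed to any constant multiple of $\log M$.

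## 5 Related Work

**Pool-based estimation.** The closest results are the central limit theorems of Ashouritaklimi et al. (2026) and Wu et al. (2026). The latter uses equal round weights and updated predictions, and allows $M/N\to0$. Both assume variance stabilisation. For fixed sampling weights, Rosén (1972) proves asymptotic normality of sample sums under successive sampling.

**Inference after adaptive sampling.** Non-normality under adaptive sampling is well known, and Hadad et al. (2021) correct it by reweighting. Zhang et al. (2022) and Guo and Xu (2025) obtain normality using smooth policies that converge. Random limiting variances are treated by Hall and Heyde (1980, Chapter 3) and Leiner et al. (2026). The idea that a variance determined early in the run is harmless comes from that theory. Our contribution is to derive this property from stability and to locate where it breaks down. Saco (2026) states normality of a studentised estimator without stabilisation, in a different sampling model. Theorem 4.3 shows that, for LURE, overlap, bounded losses and non-degenerate variances do not suffice for such a conclusion.

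**Martingale Berry–Esseen bounds.** The self-normalised bound of Fan and Shao (2018) involves the distance of the quadratic variation from a constant. It does not tend to zero in the examples of Theorem 4.3(2). Wu et al. (2020) obtain the rate $M^{-1/2}$ under restrictions on the conditional variances and third moments. We use the smoothing recursion of Bolthausen (1982), a projective condition in the spirit of Dedecker et al. (2009), and a coupling in the style of Marton (1996). Our examples are built on generalised urns (Hill et al., 1980).

## 6 Discussion

The sensitivity of the proposals to one acquired point determines both the validity and the worst-case accuracy of the PPAT interval. This gives uniform mixing a second role besides ensuring overlap. Mixing a stable rule with weight $\varepsilon$ multiplies $L$ by $1-\varepsilon$, so when $b=0$ enough mixing restores the rate $M^{-1/2}$.

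Several limitations remain. The finite-budget bound requires bounded losses and a fixed $\lambda$ in the final estimator, and its constants are not explicit. We have not verified stability for retrained random forests, retrained neural networks, or surrogates whose hyperparameters are tuned during the run. An average-case version of (3) may be better suited to these learners.

## Appendix A: Mathematical Results

The positive constants $c,C$ may change between lines. They depend only on the fixed constants of the statement being proved. We use Azuma's inequality, the moment bounds it implies, and Doob's maximal inequality.

### A.1 Preliminaries

By (1), $1-1/\alpha\le\gamma_m\le\alpha/(\alpha-1)$. The increment $Y_m$ is the conditionally centred version of $\xi_{I_m}/(NQ_m(I_m))$. Hence $s_m^2\le\overline{\xi^2}/\beta$, and $|Y_m|\le2K/\beta$ when $|\xi_i|\le K$. Whenever we truncate an array, we keep the proposals unchanged.

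**Lemma A.1.** *Under (1), the following hold.*

1. *On every path, $\sigma_M(\xi)$ and $\hat\sigma_M(\xi)$ are seminorms in $\xi$. Each of $\sigma_M^2(\xi)$, $\mathbb E\hat\sigma_M^2(\xi)$ and $M\,\mathbb E(\hat\mu_M(\xi)-\bar\xi)^2$ is at most $C\overline{\xi^2}$.*
2. *If $|\xi_i|\le K$, then $|\hat\sigma_M^2(\xi)-M^{-1}\sum_m\gamma_m^2Y_m^2|\le C_K\log M/M$ with probability at least $1-C/M$.*
3. *If $\xi^2$ is uniformly integrable, then $\hat\sigma_M(\xi)-\sigma_M(\xi)\to_p0$.*
4. *If $\xi$ is uniformly integrable, then $\mathbb E|\hat\mu_M(\xi)-\bar\xi|\to0$.*

*Proof.* Write $e=\hat\mu_M(\xi)-\bar\xi=M^{-1}\sum_m\gamma_mY_m$. Both $\sigma_M$ and $\hat\sigma_M$ are $L^2$ norms of quantities linear in $\xi$. Part 1 now follows from the bound on $s_m^2$, together with $M\mathbb Ee^2=\mathbb E\sigma_M^2$ and $A_m-\hat\mu_M(\xi)=Y_m-e$.

The difference in part 2 equals

$$-2e\,M^{-1}\sum_m\gamma_m^2Y_m+e^2M^{-1}\sum_m\gamma_m^2.$$

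By Azuma's inequality, both $e$ and $M^{-1}\sum_m\gamma_m^2Y_m$ are $O(\sqrt{\log M/M})$ with the required probability.

For bounded arrays, part 3 follows from part 2, because $M^{-1}\sum_m\gamma_m^2(Y_m^2-s_m^2)$ has second moment $O(1/M)$. In general, truncate at $K$, control the remainder by part 1, and let $K\to\infty$.

For part 4, the truncated array is handled by part 1. Since $V_m\ge0$ and LURE is unbiased, the remainder contributes at most $2\overline{|\xi|\mathbf 1\{|\xi|>K\}}$. ∎

### A.2 Verifying Stability

*Proof of Proposition 3.2.* Fix two histories that agree up to $m_0$, and mark quantities for the second with a prime. Let $d_m$ be the Hamming distance between their first $m$ entries. Define

$$e_m=N\max_{i\in S_{m+1}\cap S'_{m+1}}|Q_{m+1}(i)-Q'_{m+1}(i)|,\qquad f_m=d_m+\sum_{t<m}e_t,$$

where an empty maximum is zero. We have $e_m=0$ for $m\le m_0$.

The normalisers in (4) are at least $N/K$ and differ by at most $NK\|u_m-u_m'\|+2Kd_m$. Each probability in (4) is at most $C/N$. Therefore

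$$\max\big(e_m,\ \|Q_{m+1}-Q'_{m+1}\|_{\rm TV}\big)\le C\big(\|u_m-u_m'\|+d_m/N\big).$$

If the scores do not depend on $u$, the first term on the right is absent. This proves the last claim.

For any budget $m'\le M$, the LURE weight of draw $t$ is a bounded Lipschitz function of $NQ_t(i_t)\in[\beta,\infty)$. When $i_t=i_t'$, the two weights thus differ by at most $Ce_{t-1}$. It follows that $\|u_m-u_m'\|\le Cf_m/m$.

Both $e_m$ and the total variation distance are consequently at most $bf_m/m$, for a constant $b\ge1$. Bernoulli's inequality gives

$$f_{m+1}\le(1+1/m)^bf_m+\mathbf 1\{i_{m+1}\ne i'_{m+1}\}.$$

Since $f_1=d_1$, induction yields $f_m\le d_b(\mathbf i,\mathbf i')$ at length $m$. This proves (3). ∎

*Proof of Corollary 3.3.* Let $g_0>0$ be the eigenvalue bound, and put $G_m=m^{-1}\sum_{t\le m}\mathbf x_{I_t}\mathbf x_{I_t}^\top$. Fix a unit vector $e$.

On the event $e^\top G_me<\beta g_0/4$, we have $\sum_{i\in S_t}(e^\top\mathbf x_i)^2\ge Ng_0/2$ for all $t\le m$. By overlap, each $(e^\top\mathbf x_{I_t})^2$ then has conditional mean at least $\beta g_0/2$. Azuma's inequality bounds the probability of this event by $\exp(-cm)$. A union bound over a fixed finite net and over $m$ shows that, with probability $1-O(1/M)$, we have $G_m\succeq cI$ for all $m\ge m_0=\lceil C\log M\rceil$.

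For $m\ge m_0$, replace $G_m$ in the surrogate by its Frobenius projection onto $\{G\succeq cI\}$. This map is Lipschitz and changes nothing on the event above. The resulting predictive mean $\mu$ and variance $s^2$ are bounded Lipschitz functions of $G_m$ and $m^{-1}\sum_t\mathbf x_{I_t}y_{I_t}$, uniformly in $m$. Also, $s^2$ is at least the noise variance.

For a point with model prediction $f_i$, the PPAT score is

$$\big[2s^4+4s^2(\mu-f_i)^2+\{s^2+(\mu-f_i)^2-\lambda\tilde c_i\}^2\big]^{1/2}.$$

It is bounded away from zero and is Lipschitz on the attainable range. Proposition 3.2 applies with $\psi_i=(\mathbf x_i\mathbf x_i^\top,\mathbf x_iy_i)$ and, for the running estimate, $\chi_i=\ell_i\tilde c_i/\overline{\tilde c^2}$. ∎

### A.3 The Influence of One Acquisition

We next bound the effect of one draw on the conditional moments of later increments.

**Lemma A.2.** *Let the proposals be $(L,b,B)$-stable after $m_0$ rounds, and let $|\xi_i|\le K$. Let $H_n$ be either $\max(s_n^2,v)$, for some $v\ge0$, or $\mathbb E_{n-1}Y_n^3$. For $m_0<m<n\le M$,*

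$$|\mathbb E_mH_n-\mathbb E_{m-1}H_n|\le C_{K,\beta}\,(L+B)e^{B+\rho}\,\frac1n\Big(\frac nm\Big)^\rho.$$

*Proof.* For $j\in\{1,2,3\}$, consider the map $q\mapsto q(\xi_i/(Nq))^j$, with value zero at $q=0$. It is Lipschitz on $\{0\}\cup[\beta/N,1]$ with constant $j(K/\beta)^j$.

Summing over $i$ shows that the first three conditional moments of $\xi_{I_n}/(NQ_n(I_n))$ are bounded Lipschitz functions of $Q_n$ in total variation. Central moments are polynomials in these. Hence $H_n$ is a $C_{K,\beta}$-Lipschitz function of $Q_n$.

Take two histories of length $m$ that differ only in their last entry. Continue them using a maximal coupling at every round, and let $D_j$ be their $d_b$-distance at length $j$. Then $D_m=1$, and (3) gives

$$\mathbb ED_{j+1}\le\big\{(1+1/j)^b+L/j+B/N\big\}\mathbb ED_j\le e^{\rho/j+B/N}\,\mathbb ED_j.$$

Thus $\mathbb ED_{n-1}\le e^{B+\rho}(n/m)^\rho$. Applying (3) again,

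$$\mathbb E\|Q_n-Q_n'\|_{\rm TV}\le\frac{2(L+B)}n\,e^{B+\rho}(n/m)^\rho.$$

This bounds, up to the Lipschitz constant, the oscillation of $\mathbb E_mH_n$ over the choices of $I_m$. The claim follows because $\mathbb E_{m-1}H_n$ is an average over these choices. ∎

### A.4 Proof of Theorem 4.1

Part 1 follows from Lemma A.1(4). In part 2, the array $\zeta^2$ is uniformly integrable. We first find a deterministic $k=o(M)$ such that

$$\mathbb E|\sigma_M^2-\mathbb E_k\sigma_M^2|\to0.\tag{5}$$

In case (a), take $k=0$ and use bounded convergence.

In case (b), fix $\eta\in(0,1)$, take $k=\lceil\eta M\rceil$, and truncate $\zeta$ at a fixed level $K$. For large $M$ we have $k\ge m_0$. By Lemma A.2, each increment of $(\mathbb E_m\sigma_M^2)_{m\ge k}$ for the truncated array is at most

$$C_K(L+B)e^{B+\rho}\eta^{-\rho-1}/M=M^{-1+o(1)}$$

in absolute value. Orthogonality gives $\mathbb E(\sigma_M^2-\mathbb E_k\sigma_M^2)^2\le M^{-1+o(1)}$ for that array.

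By Lemma A.1(1), truncation changes $\sigma_M^2$ by at most $C\big(\overline{\zeta^2}\cdot\overline{\zeta^2\mathbf 1\{|\zeta|>K\}}\big)^{1/2}$. Letting $K\to\infty$ proves (5) for each fixed $\eta$. It therefore holds along some sequence $\eta_M\to0$.

We now use the martingale central limit theorem in the following form. If a square-integrable martingale difference array has predictable quadratic variation tending to one in probability and satisfies the conditional Lindeberg condition, its sum tends to $\mathcal N(0,1)$ (Hall and Heyde, 1980, Corollary 3.1; nesting is unnecessary for a constant limit).

Put $U=\mathbb E_k\sigma_M^2$. By (5), $1/U=O_p(1)$ and $\sigma_M^2/U\to_p1$. Consider the martingale differences $\gamma_mY_m/\sqrt{MU}$ for $m>k$, set to zero if $U=0$. Their predictable quadratic variation is $(\sigma_M^2-O(k/M))/U\to_p1$. For $t\ge2\overline{|\zeta|}$, overlap gives

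$$\mathbb E_{m-1}\big[Y_m^2\mathbf 1\{|Y_m|>t\}\big]\le\frac4\beta\,\overline{\zeta^2\mathbf 1\{|\zeta|>\beta t/2\}}.$$

Together with $1/U=O_p(1)$, this proves the conditional Lindeberg condition.

The first $k$ terms of $\sqrt M(\hat R_M-R)$ have total variance $O(k/M)$. Hence $\sqrt M(\hat R_M-R)/\sqrt U\Rightarrow\mathcal N(0,1)$. Lemma A.1(3) and Slutsky's theorem finish part 2.

For the plug-in version, $\lambda^\dagger$ is bounded by Cauchy–Schwarz. The array $\ell\tilde c$ is uniformly integrable, so $\hat\lambda_M-\lambda^\dagger\to_p0$ by Lemma A.1(4). Replacing $\lambda^\dagger$ by $\hat\lambda_M$ changes $\sqrt M\hat R_M$ and $\hat\sigma_M$ by at most

$$|\hat\lambda_M-\lambda^\dagger|\,\sqrt M|\hat\mu_M(\tilde c)|\qquad\text{and}\qquad|\hat\lambda_M-\lambda^\dagger|\,\hat\sigma_M(\tilde c),$$

respectively. Both are $o_p(1)$ by Lemma A.1(1). ∎

### A.5 Proof of Theorem 4.2

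We first prove a bound for general martingales. In it, $\mathbb E_m$ refers to the filtration of the martingale.

**Proposition A.3.** *Let $X_1,\dots,X_M$ be martingale differences with $|X_m|\le K/\sqrt M$ and $v_m:=\mathbb E_{m-1}X_m^2\ge v/M$, where $v>0$. Suppose that, for $p\in\{2,3\}$ and $m_0<m<j\le M$,*

$$|\mathbb E_mX_j^p-\mathbb E_{m-1}X_j^p|\le KM^{-p/2}j^{-1}(j/m)^\rho.\tag{6}$$

*Put $Z_m=\sum_{j\le m}X_j$ and $J_m=\sum_{j\le m}X_j^2$. Suppose that, outside an event of probability $p_0$, we have $T=Z_M/\hat J^{1/2}$ with $|\hat J-J_M|\le K\log M/M$. Then*

$$\sup_x|\mathbb P(T\le x)-\Phi(x)|\le C_{K,v,\rho}\,r+p_0,\qquad r=r_M(\rho)+\sqrt{m_0/M}.$$

*Proof.* We may assume $\rho\ge1/2$, since increasing $\rho$ preserves (6).

**Step 1: set-up.** Let $D\ge1$ be an integer to be chosen later. Until it is chosen, constants do not depend on $D$. We assume $M\ge D$, since bounded $M$ can be absorbed into the final constant. Define

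$$\epsilon^2=\frac DM,\qquad\tau_m=\frac{M-m+D}M,\qquad w_m=\epsilon^2+\mathbb E_m\sum_{j>m}X_j^2,\qquad h_m=\mathbb E_m\sum_{j>m}X_j^3.$$

Then $c\tau_m\le w_m\le C\tau_m$ and $|h_m|\le CM^{-1/2}\tau_m$. Their increments are

$$w_m-w_{m-1}=-v_m+\Xi_m,\qquad h_m-h_{m-1}=-\mathbb E_{m-1}X_m^3+\Xi_m',$$

where $\Xi_m$ and $\Xi_m'$ have conditional mean zero.

Put $\delta_m=M^{-1}(M/m)^\rho$. Since $\sum_{j=m+1}^Mj^{\rho-1}\le C(M-m)M^{\rho-1}$, summing (6) gives

$$|\Xi_m|\le C\tau_m\delta_m,\qquad|\Xi_m'|\le CM^{-1/2}\tau_m\delta_m\qquad(m>m_0).\tag{7}$$

Let $k=\max(m_0,1)$ if $\rho\le1$, and $k=\max(m_0,\lceil M^{(2\rho-2)/(2\rho-1)}\rceil)$ otherwise. Then

$$\sqrt m\,\delta_m\le1\quad(k\le m\le M),\qquad\sqrt{k/M}+M^{-1/2}\sum_{m>k}\delta_m\le Cr.\tag{8}$$

Indeed, the sum is $O(1)$ for $\rho<1$ and $O(\log M)$ for $\rho=1$. For $\rho>1$, it is at most $k\delta_k/(\rho-1)\le\sqrt k/(\rho-1)$.

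Set $n=\lfloor M/2\rfloor$. We may assume $k\le n$, as otherwise $r\ge c$. With $\mathsf N$ an independent standard normal variable, put

$$T^\epsilon=\frac{Z_M+\epsilon\mathsf N}{\sqrt{J_M+\epsilon^2}},\qquad\mathcal K=\sup_x|\mathbb P(T^\epsilon\le x)-\Phi(x)|.$$

By monotonicity, restricting such a supremum to $|x|\le\sqrt M$ changes it by at most $\Phi(-\sqrt M)$. Fix such an $x$.

**Step 2: the first half of the run.** Define

$$F(s,q,w)=\Phi(z),\qquad z=\frac{x\sqrt{q+w}-s}{\sqrt w}.$$

For $m\le n$, the relevant arguments have $0\le q\le C$ and $c\le w\le C$. On this domain, $|x|\le|z|+C|s|$. The chain rule and the decay of $\phi$ then bound every partial derivative of $F$ of order $j\le3$ by $C(1+|s|)^j$, uniformly in $x$.

Direct calculation gives

$$\tfrac12F_{ss}+F_q-F_w=0,\qquad F(0,0,w)=\Phi(x).\tag{9}$$

The second identity implies $F_{ww}(0,0,w)=0$. Consequently,

$$|F_{ww}(s,q,w)|\le C(|s|+q)(1+|s|)^3.\tag{10}$$

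This is why large early changes in the expected variance have little effect.

Fix $k<m\le n$ and put $\bar w=w_{m-1}-v_m=\mathbb E_{m-1}w_m$. First move the argument of $F$ from $(Z_{m-1},J_{m-1},w_{m-1})$ to $(Z_m,J_m,\bar w)$. The change is

$$F_sX_m+(F_q+\tfrac12F_{ss})X_m^2-F_wv_m+O\big(M^{-3/2}(1+|Z_{m-1}|)^3\big).$$

By (9), its expectation is $O(M^{-3/2})$.

Next move $\bar w$ to $w_m=\bar w+\Xi_m$. By (7) and (10), the change is

$$F_w(Z_{m-1},J_{m-1},\bar w)\,\Xi_m+O\Big(\big\{M^{-1/2}\delta_m+\delta_m^2(|Z_m|+J_m)\big\}(1+|Z_m|)^3\Big).$$

The first term has mean zero. We have $J_m\le Cm/M$ and $\|Z_m\|_6\le C\sqrt{m/M}$. The two moves together therefore change $\mathbb EF$ by at most

$$C\big(M^{-3/2}+M^{-1/2}\delta_m+\delta_m^2\sqrt{m/M}\big)\le CM^{-1/2}\delta_m,$$

using $\delta_m\ge1/M$ and (8).

At the starting time, (9) and the derivative bounds give $|\mathbb EF(Z_k,J_k,w_k)-\Phi(x)|\le C\sqrt{k/M}$. Summing over $m$ yields

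$$|\mathbb EF(Z_n,J_n,w_n)-\Phi(x)|\le Cr.\tag{11}$$

**Step 3: anti-concentration in the second half.** Let $E=\{J_n\ge v/4\}$. This event is known at time $n$, and Azuma's inequality gives $\mathbb P(E^c)\le e^{-cM}$.

The process $u_m=J_m+w_m=\epsilon^2+\mathbb E_mJ_M$ is a martingale. For $m>n$ we have $\delta_m\le C/M$, so its increments are $O(1/M)$. On $E$, we also have $u_m\ge v/4$ for $m\ge n$. Define

$$a_m=x\sqrt{u_m}-Z_m,\qquad\Gamma_m=\exp(-c_0a_m^2/\tau_m),$$

where $c_0\in(0,1/2]$ is a small constant specified in Step 4.

For $n\le m\le M$, on $E$,

$$\mathbb E_m(a_M-\epsilon\mathsf N-a_m)^2\le C\big\{x^2(M-m)/M^2+\tau_m\big\}\le C\tau_m.$$

Moreover, $a_M-\epsilon\mathsf N=\sqrt{u_M}(x-T^\epsilon)$. The conditional Chebyshev inequality thus gives, for $j\ge1$,

$$\mathbb P\big(E,\ |a_m|\le j\sqrt{\tau_m}\big)\le2\,\mathbb P\big(|T^\epsilon-x|\le Cj\sqrt{\tau_m}\big)\le Cj\sqrt{\tau_m}+4\mathcal K.$$

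Summing against $e^{-c_0(j-1)^2}$, we obtain

$$\mathbb E[\mathbf 1_E\Gamma_m]\le C(\sqrt{\tau_m}+\mathcal K).\tag{12}$$

On $E$, we have $|x|\le C(|a_m|+|Z_m|)$. It follows that $(1+x^2)\mathbb E[\mathbf 1_E\Gamma_m]\le C$. Taking the geometric mean with (12) gives

$$(1+|x|)\,\mathbb E[\mathbf 1_E\Gamma_m]\le C(\sqrt{\tau_m}+\mathcal K)^{1/2}\le C\tau_m^{-1/4}(\sqrt{\tau_m}+\mathcal K).\tag{13}$$

**Step 4: the second half of the run.** We include a third-moment correction to avoid losing a logarithm. Define

$$G(a,w)=\Phi(a/\sqrt w),\qquad\Psi(a,w,h)=G(a,w)-\tfrac h6G_{aaa}(a,w).$$

Work on $E$ and fix $m>n$. Write $\Delta$ for increments from $m-1$ to $m$, and put $\tau=\tau_{m-1}$ and $\omega=(M\tau)^{-1/2}\le1$. Expanding $\sqrt{u_m}$ gives

$$\Delta a=-X_m+e_m,\qquad|e_m|\le C|x|/M,\qquad|\mathbb E_{m-1}e_m|\le C|x|/M^2.$$

The function $\Psi$ is unchanged when $(a,w,h)$ is divided coordinatewise by $(\tau^{1/2},\tau,\tau^{3/2})$. In these scaled variables, $w$ stays in $[c,C]$, and

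$$\Delta a=O(\omega),\qquad\Delta w=O(\omega^2),\qquad h=O(\omega),\qquad\Delta h=O(\omega^3).$$

If $c_0$ is small enough, each scaled derivative of $G$ of fixed positive order is $O(\Gamma_{m-1})$ along the increment. Taylor's theorem and $G_w=\frac12G_{aa}$ now give, in the original variables,

$$\Delta\Psi=\Psi_a\Delta a+\tfrac12\Psi_{aa}\big\{(\Delta a)^2+\Delta w\big\}+\tfrac16G_{aaa}\big\{(\Delta a)^3+3\Delta a\Delta w-\Delta h\big\}+O(\omega^4\Gamma_{m-1}).$$

The three coefficients are evaluated at time $m-1$. They are bounded by $C\Gamma_{m-1}$ times $\tau^{-1/2}$, $\tau^{-1}$ and $\tau^{-3/2}$, respectively. By (7) and $|x|\le\sqrt M$,

$$\begin{aligned}
\mathbb E_{m-1}\Delta a&=O(|x|M^{-2}),\\
\mathbb E_{m-1}\{(\Delta a)^2+\Delta w\}&=O(|x|M^{-3/2}),\\
\mathbb E_{m-1}\{(\Delta a)^3-\Delta h\}&=O(|x|M^{-2}),\\
\mathbb E_{m-1}\{\Delta a\Delta w\}&=O(|x|M^{-3}+\tau M^{-3/2}).
\end{aligned}$$

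Since $1/M\le\tau\le2$, these estimates imply

$$|\mathbb E_{m-1}\Delta\Psi|\le C\,\Gamma_{m-1}\big\{(1+|x|)M^{-3/2}\tau^{-1}+M^{-2}\tau^{-2}\big\}.$$

By (12) and (13), the total expected change on $E$ is at most

$$C\sum_{m=n}^{M-1}(\sqrt{\tau_m}+\mathcal K)\big(M^{-3/2}\tau_m^{-5/4}+M^{-2}\tau_m^{-2}\big)\le CM^{-1/2}+CD^{-1/4}\mathcal K.$$

Here we used that the numbers $M\tau_m$ are distinct integers between $D$ and $2M$. The values $\Psi(a_m,w_m,h_m)$ are bounded, so $E^c$ contributes $O(e^{-cM})$.

**Step 5: removing the smoothing.** At time $n$, the value of $\Psi$ is $F(Z_n,J_n,w_n)+O(M^{-1/2})$. At time $M$ it is $\Phi(a_M/\epsilon)$, whose expectation is $\mathbb P(T^\epsilon\le x)$. Combining (11) with Step 4 gives

$$\mathcal K\le Cr+CD^{-1/4}\mathcal K.$$

Fix $D$ so that $CD^{-1/4}\le1/2$. Then $\mathcal K\le Cr$.

Let $T^\circ=Z_M/\sqrt{J_M+\epsilon^2}$, so that $T^\circ\le x$ exactly when $a_M\ge0$. Since $\tau_M=\epsilon^2$, (12) yields

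$$|\mathbb P(T^\circ\le x)-\mathbb P(T^\epsilon\le x)|\le\mathbb E\,\Phi(-|a_M|/\epsilon)\le\mathbb P(E^c)+C(\epsilon+\mathcal K)\le Cr.$$

Finally, with probability at least $1-C/M$, the event $E$ holds and $|Z_M|\le C\sqrt{\log M}$. For large $M$, outside an event of probability $p_0+C/M$, we therefore have $|T-T^\circ|\le C(\log M)^{3/2}/M\le CM^{-1/2}$. The proposition follows because $\Phi$ is Lipschitz. ∎

*Proof of Theorem 4.2.* Let $\varepsilon_m$ be independent uniform signs, independent of the sampling. Add $\varepsilon_m$ to the filtration at round $m$, and set

$$X_m=\frac{\gamma_m}{\sqrt M}\Big(Y_m+\varepsilon_m\sqrt{(v-s_m^2)_+}\Big).$$

These martingale differences are $O(M^{-1/2})$, and

$$\mathbb E_{m-1}X_m^2=\frac{\gamma_m^2}M\max(s_m^2,v),\qquad\mathbb E_{m-1}X_m^3=\frac{\gamma_m^3}{M^{3/2}}\mathbb E_{m-1}Y_m^3.$$

Lemma A.2 gives (6), with a suitable constant. On $\{\min_ms_m^2\ge v\}$ the added terms vanish, so $Z_M=\sqrt M(\hat R_M-R)$. By Lemma A.1(2), Proposition A.3 applies with $\hat J=\hat\sigma_M^2$ and $p_0=\mathbb P(\min_ms_m^2<v)+C/M$. ∎

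### A.6 Proof of Theorem 4.3

The examples record an early estimation error and amplify it using points of zero loss. They then let it control the variance of the second half of the run.

#### A.6.1 A Family of Examples

Let $M=2n$ and $N\ge16M$. Split the pool into four equal groups, identified by their inputs. The groups $P_+,P_-$ have losses $+1,-1$, and the groups $G_+,G_-$ have loss zero. Thus $R=0$. Put $P=P_+\cup P_-$. The *type* of a point is whichever of $P,G_+,G_-$ contains it.

After $m$ draws, choose $\theta_m\in[3/4,5/4]$ and $\mu_m\in[-1/4,1/4]$. Give each remaining point of $P$ probability $\theta_m/(N-m)$. Their total mass $p_m$ lies in $[1/3,2/3]$. Spread mass $(1-p_m\pm\mu_m)/2$ uniformly over the remaining points of $G_\pm$.

Every remaining point has probability between $1/(6N)$ and $C/N$. Both $P_+$ and $P_-$ have mass bounded away from zero, so $s_m^2\ge v$ for an absolute constant $v>0$.

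For two histories at Hamming distance $d$,

$$\|Q_{m+1}-Q'_{m+1}\|_{\rm TV}\le|\theta_m-\theta_m'|+\tfrac12|\mu_m-\mu_m'|+Bd/N.\tag{14}$$

The first two terms bound the mass moved by changing the parameters. With the parameters fixed, at most $2d$ points enter or leave the support, and every other probability changes by $O(d/N^2)$. This gives the last term, with $B$ absolute.

We always take $\theta_m=1$ for $m<n$, and $(\theta_m,\mu_m)=(\theta,0)$ for $m\ge n$, where $\theta$ is known at time $n$. For some $k\le n$, the parameters will depend on draws after the $k$th only through their types. Define

$$W=\sum_{t\le k}\ell_{I_t},\qquad\nu(\theta)=\tfrac14(1+1/\theta).$$

The first $k$ losses have the same law as under simple random sampling. The standard facts for that design give

$$\mathbb EW=0,\qquad k/3\le\mathbb EW^2=\frac k2\,\frac{N-k}{N-1}\le k/2,\qquad\mathbb EW^4\le Ck^2.$$

Also, $W/\sqrt{k/2}\Rightarrow\mathcal N(0,1)$ if $k\to\infty$ and $k/N\to0$.

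Since $s_{m+1}^2=1/(2\theta_m)+O(M/N)$ and $\gamma_m=1+O(M/N)$,

$$\sigma_M^2=\nu(\theta)+O(M/N).\tag{15}$$

Lemma A.1(2) and Azuma's inequality show that $\mathbb P(\hat\sigma_M=0)=O(1/M)$.

We next approximate the law of $\hat R_M$. Let $\mathcal G$ be generated by $I_1,\dots,I_k$ and all later types. Put $\mathcal T=\{t>k:I_t\in P\}$. Then

$$M\hat R_M=W+\sum_{t\in\mathcal T}V_t\ell_{I_t},$$

where the weights are $\mathcal G$-measurable and lie in $[4/5,4/3]$.

All paths compatible with $\mathcal G$ are equally likely. Hence $(I_t)_{t\in\mathcal T}$ is conditionally a uniform ordered sample from $P\setminus\{I_1,\dots,I_k\}$. This set has size $N'\ge7N/16$ and mean loss $-W/N'$. Writing $\Sigma_j=\sum_{t\in\mathcal T}V_t^j$, the conditional mean and variance of $\sqrt M\hat R_M$ are

$$\mathfrak m=\frac W{\sqrt M}\Big(1-\frac{\Sigma_1}{N'}\Big),\qquad\varsigma^2=\frac{N'}{M(N'-1)}\Big(1-\frac{W^2}{N'^2}\Big)\Big(\Sigma_2-\frac{\Sigma_1^2}{N'}\Big).$$

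We have $p_{t-1}=\theta_{t-1}/2+O(M/N)$ and, on $P$, $V_t=1/\theta_{t-1}+O(M/N)$. Comparing $\Sigma_2$ with its compensator gives

$$\mathfrak m=\frac W{\sqrt M}\{1+O(M/N)\},\qquad\Big\|\varsigma^2-\nu(\theta)+\frac k{2M}\Big\|_2\le C\Big(\frac MN+M^{-1/2}\Big).\tag{16}$$

With probability at least $1-e^{-cM}$, we have $|\mathcal T|\ge M/8$, and hence $c\le\varsigma\le C$.

We use the following theorem of Bolthausen (1984). Let $(a_{ij})$ be an $N'\times N'$ matrix with zero row and column sums, and let $\pi$ be a uniform permutation. If $\sum_ia_{i\pi(i)}$ has variance $s^2>0$, its standardised law is within Kolmogorov distance $C\sum_{ij}|a_{ij}|^3/(N's^3)$ of $\Phi$.

Pad the weights with zeros to length $N'$. Apply the theorem to the products of the centred weights and the centred losses. Here $\sum_{ij}|a_{ij}|^3\le CMN'$, so on $\{|\mathcal T|\ge M/8\}$,

$$\sup_x\Big|\mathbb P(\sqrt M\hat R_M\le x\mid\mathcal G)-\Phi\Big(\frac{x-\mathfrak m}{\varsigma}\Big)\Big|\le CM^{-1/2}.\tag{17}$$

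Set $x=0$ and use $\Phi(-y)=1/2-y/\sqrt{2\pi}+O(y^2)$. By (16) and Cauchy–Schwarz,

$$\frac12-\mathbb P(T_M\le0)=\frac{\mathbb E[W\nu(\theta)^{-1/2}]}{\sqrt{2\pi M}}+O\Big(\frac MN\sqrt{\frac kM}+\frac kM+\frac1{\sqrt M}\Big).\tag{18}$$

All constants so far are absolute. Below, $[y]$ denotes $y$ clipped to $[-1/4,1/4]$.

#### A.6.2 Strong Feedback

Let $L>1$. For $t>k$, put $e_t=\pm1$ if $I_t\in G_\pm$, and $e_t=0$ otherwise. Define $U_m=W+\sum_{t=k+1}^me_t$, and take

$$\mu_m=0\quad(m<k),\qquad\mu_m=[LU_m/m]\quad(k\le m<n),\qquad\theta=1+[LU_n/(2M)].$$

Changing one draw changes $U_m$ by at most two. By (14), the proposals are $(L,0,B)$-stable.

Define

$$\Pi_m=\prod_{j=k}^{m-1}(1+L/j),\qquad H_m=W+\sum_{t=k+1}^m\frac{e_t-\mu_{t-1}}{\Pi_t},\qquad\eta=\frac{L\Pi_n\sqrt k}n,$$

and let $H_*=\max_{k\le m\le n}|H_m|$. The process $H_m$ is a martingale. Since $\Pi_m/m$ is nondecreasing, $\sum_{t>k}\Pi_t^{-2}\le\sum_{t>k}(k/t)^2\le k$. Therefore

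$$\mathbb EH_*^4\le Ck^2,\qquad\mathbb E[WH_n]=\mathbb EW^2\ge k/3.$$

On $\{\eta H_*/\sqrt k\le1/4\}$, induction shows that no clipping occurs and $U_m=\Pi_mH_m$. On this event, $\theta=1+\eta H_n/(4\sqrt k)$. Thus, for any fixed smooth function $f$ on $[3/4,5/4]$,

$$f(\theta)=f(1)+f'(1)\frac{\eta H_n}{4\sqrt k}+O\Big(\frac{\eta^2H_*^2}k\Big).\tag{19}$$

The formula also holds off this event, because there $1+\eta H_*/\sqrt k\le C\eta^2H_*^2/k$.

Apply (19) to $\nu^{-1/2}$ and $-\nu$, both of which have positive derivative at one. This gives

$$\min\big\{\mathbb E[W\nu(\theta)^{-1/2}],\ -\mathbb E[W\nu(\theta)]\big\}\ge(c\eta-C\eta^2)\sqrt k.\tag{20}$$

Fix a sufficiently small absolute constant $\eta_0>0$, and choose

$$k=\Big\lceil n\Big(\frac{L^2}{\eta_0^2n}\Big)^{1/(2L-1)}\Big\rceil.\tag{21}$$

Since $\Pi_m=(m/k)^L\exp\{O(L^2/k)\}$, we have $\eta\to\eta_0$ whenever $L^2/k\to0$.

For fixed $L>1$, we have $k\to\infty$ and $\sqrt{k/M}\asymp M^{-1/(4L-2)}\to0$. Take $\alpha_0$ to be a large absolute constant. Then (18) and (20) prove part 1 for $L>1$.

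By (15) and (20), we also have $|\operatorname{Cov}(W,\sigma_M^2)|\ge c\sqrt k$. Cauchy–Schwarz now proves part 2.

#### A.6.3 Failure at the Threshold

For part 3, we may decrease $\kappa$, since this only shrinks the class of examples. Use the preceding construction with $L=\kappa\log M$ and $k$ from (21), but take

$$\theta=1+\big|[LU_n/(2M)]\big|.$$

Stability is unchanged, and (19) holds with $|H_n|$ in place of $H_n$. Now $k/M\to q:=\frac12e^{-1/(2\kappa)}$ and $\eta\to\eta_0$. Also, $\sum_{t>k}\Pi_t^{-2}\le Ck/(2L-1)$, so $\|H_n-W\|_2=o(\sqrt k)$.

Consider any sequence with $N/M\to\infty$. Put $w=W/\sqrt{k/2}$, $\varrho^2=k/(2M\nu(\theta))$ and $z=z_{1-\delta/2}$. Note that $\varrho^2\le5/9$.

By (15)–(17) and Lemma A.1(3), the conditional law of $T_M$ given $\mathcal G$ is within $o_p(1)$ of $\mathcal N(\varrho w,1-\varrho^2)$ in Kolmogorov distance. Taylor expansion in $\varrho$ shows that this normal law gives $[-z,z]$ probability

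$$1-\delta-z\phi(z)\varrho^2(w^2-1)+O_\delta\big(\varrho^3(1+|w|^3)\big).$$

Since $w$ is asymptotically normal with bounded fourth moment,

$$\mathbb E(w^2-1)\to0,\qquad\mathbb E[|w|(w^2-1)]\to\sqrt{2/\pi}.$$

Apply (19) to $f=1/\nu$, for which $f'(1)=1$. For small $\eta_0$, we obtain

$$\liminf\mathbb E\Big[\frac{w^2-1}{\nu(\theta)}\Big]\ge\frac{\eta_0}{4\sqrt\pi}-C\eta_0^2>0.$$

Consequently,

$$\limsup\mathbb P(|T_M|\le z)\le1-\delta-c\,z\phi(z)\,q+C_\delta q^{3/2}.$$

For small $\kappa$, the right side is at most $1-\delta-2c'$, where $c'>0$ does not depend on the sequence. The bound $1-\delta-c'$ must then hold for all large $M$ and all $N\ge\alpha_1M$, for some finite $\alpha_1$. Otherwise we could select a violating sequence with $M\to\infty$ and $N/M\to\infty$. This proves part 3.

#### A.6.4 Critical and Weak Feedback

Let $L=1$, $N\ge M^3$ and $k=\lfloor\sqrt M\rfloor$. Put $e_t=\pm1$ if $I_t\in G_\pm$. If $I_t\in P$, put $e_t=\ell_{I_t}\mathbf 1\{t\le k\}$. For a large absolute constant $k_0$, define

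$$U_m=\sum_{t\le m}e_t,\qquad x_m=\frac{U_m}{m+k_0},\qquad\mu_m=[x_m]\quad(m<n),\qquad\theta=1+[U_n/(2M)].$$

These proposals are $(1,0,B)$-stable by (14). By (18), it suffices to show that $\mathbb E[W\nu(\theta)^{-1/2}]\ge c\log M$.

In the first $n$ rounds, replace the group probabilities by $1/4$ for $P_\pm$ and $1/4\pm\mu_m/2$ for $G_\pm$. This changes the law of the group sequence by $O(M^2/N)$ in total variation. The expectation of interest therefore changes by $o(1)$.

The process $U_m$ is now Markov. With $\varphi_t(u)=\mathbb E[\nu(\theta)^{-1/2}\mid U_t=u]$, we have, for $t\le k$,

$$\mathbb E[\ell_{I_t}\nu(\theta)^{-1/2}]=\tfrac14\mathbb E\big[\varphi_t(U_{t-1}+1)-\varphi_t(U_{t-1}-1)\big].\tag{22}$$

The increment $e_{m+1}$ is stochastically increasing in $U_m$. Two copies started from $u-1$ and $u+1$ at time $t$ can thus be coupled with $x_m\le x_m'$ throughout. In particular, the difference in (22) is nonnegative.

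Let $D_m=x_m'-x_m$, so that $D_t=2/(t+k_0)$. Stop both copies when either leaves $[-1/4,1/4]$. Before that time,

$$x_{m+1}-x_m=\frac{e_{m+1}-x_m}{m+1+k_0}$$

has conditional mean zero. Hence the stopped process $D_m$ is a martingale.

Put $f(x)=x-\frac{64}3x^3$. Then

$$f(x_m')-f(x_m)=D_m\Big\{1-\tfrac{64}3\big(x_m^2+x_mx_m'+x_m'^2\big)\Big\}.$$

This is at most $D_m$, and it is nonpositive on exit because $x^2+xx'+x'^2\ge\frac34\max(x^2,x'^2)$.

Before exit, the one-step drift of $f(x_m)$ is a polynomial in $x_m$ of bounded degree, with coefficients $O((m+k_0)^{-2})$. The drifts of the two copies thus differ by at most $CD_m/(m+k_0)^2$. If $|x_t|,|x_t'|\le1/16$, optional stopping gives

$$\mathbb E\big[D_n\mathbf 1\{\text{no exit by time }n\}\big]\ge f(x_t')-f(x_t)-CD_t/k_0\ge D_t/2,$$

provided $k_0$ is large. Without an exit, the two values of $\nu(\theta)^{-1/2}$ differ by at least $cD_n$.

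Finally, apply Doob's inequality to a single stopped copy started from $x_0=0$. For large $k_0$, it gives $\mathbb P(|x_{t-1}|\le1/32)\ge1/2$. On this event, both starting values satisfy $|x_t|,|x_t'|\le1/16$. Hence (22) is at least $c/(t+k_0)$. Summing over $t\le k$ proves part 1 for $L=1$.

For $L<1$, use simple random sampling on a pool with equally many losses $+1$ and $-1$. These proposals are $(0,0,B)$-stable. The variable $M\hat R_M$ is a centred, rescaled hypergeometric variable. It is symmetric and unimodal on the even integers, with variance at most $M$. By Chebyshev's inequality, its atom at zero is at least $cM^{-1/2}$. Symmetry then gives $\mathbb P(T_M\le0)-1/2\ge cM^{-1/2}$, which completes the proof. ∎
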